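# Multi-Agent Advisor Q-Learning At The Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-agent reinforcement learning (MARL) with advisors has a fixed point guarantee, stated by Subramanian, Taylor, Larson and Crowley: on-policy Q-updates converge to a Nash Q-function if every stage game has a global optimum or a saddle point. Few games meet this condition, and the speed of convergence was left open. In this paper, we remove the condition and determine the best possible speed, game by game. We attach to each communicating general-sum stochastic game an integer $D$, its *depth*, which measures how hard it is to explore while staying near an equilibrium. Keeping the Q-update and changing how actions are chosen, we obtain one algorithm whose Q-functions and played policies converge almost surely to those of an exact Nash equilibrium at the rate $(\log\log t/t)^{1/(D+2)}$. This holds in every such game, whatever the advisors recommend. For every communicating transition function and almost all means of Bernoulli rewards, no learning rule is faster. With $n$ agents and state space $\mathcal S$, the optimal worst-case exponent is $1/(n|\mathcal S|+2)$. If only play along the trajectory has to converge, it is $1/(|\mathcal S|+2)$ for all $n\ge3$.

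## 1. Introduction

Agents that learn together often have access to advisors, such as rule-based systems or pre-trained policies. Since advice can be poor, the agents must eventually rely on their own experience. It then matters both whether they reach an equilibrium and how long this takes.

Subramanian et al. (2022) study the first question for their main algorithm, ADMIRAL-DM. Their Theorem 3 states that its Q-functions converge to a Nash Q-function. It assumes bounded rewards, infinitely many visits, standard learning rates, greediness in the limit, and an equilibrium that is a global optimum or a saddle point in every stage game. They name weaker assumptions and a full characterization of convergence rates as future work. We address both in their centralized setting, with their Q-update and a new way of selecting actions.

### 1.1 Motivational Examples

**Motivational Example 1:** A team of robots can reach a storeroom only by pushing together on several doors in succession. At equilibrium nobody pushes. If each robot deviates with probability at most $\epsilon$, the storeroom is visited with a frequency that is a high power of $\epsilon$. Playing near the equilibrium therefore conflicts with learning its Q-function.

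**Motivational Example 2:** A firm is indifferent between entering a market and staying out, and its rivals' best responses depend on its choice. Every empirical estimate breaks the tie one way or the other. Solving the estimated game exactly can then make all the policies jump forever.

### 1.2 Related Work

The stage game condition comes from *Nash Q-learning* (Hu and Wellman, 2003). Zinkevich et al. (2005) show that equilibrium policies of general-sum games cannot always be recovered from Q-values. For this reason, our action selection uses an estimated model.

*Random search* gives convergence with little information. It reaches approximate equilibria in two-player games with one state (Foster and Young, 2006), and exact equilibria in generic games with one state (Germano and Lugosi, 2007). *Decentralized Q-learning* and its recent SARSA variant cover weakly acyclic stochastic games (Arslan and Yüksel, 2017; Martucci et al., 2026). These works do not identify an optimal rate.

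*Last-iterate rates* are known under structural assumptions. Giannou et al. (2022) bound the distance to an equilibrium in general stochastic games, locally and under a second-order condition. For two-player zero-sum games in which every policy reaches every state, Zhang (2026) obtains a duality gap of $\widetilde O(t^{-1/4})$, improving Cai et al. (2023). In matrix games, Fiegel et al. (2025) derive lower bounds from the conflict between exploring and converging. *Model-based methods* find policies with a small Nash gap in episodic general-sum games (Liu et al., 2021), but such policies can be far from every equilibrium (Etessami and Yannakakis, 2010). These gap bounds hold in finite time, and the zero-sum ones use less information than we do, so our results do not contain them.

To our knowledge, no earlier work gives a global rate of convergence to an exact equilibrium in all communicating general-sum stochastic games, or identifies how the optimal rate depends on the game.

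Several of our tools are borrowed. Depth combines the diameter of Jaksch et al. (2010) with the counting of rare transitions in Freidlin and Wentzell (1998) and Young (1993). Collecting samples by solving shortest path problems appears in Tarbouriech et al. (2021), and chains with resets appear in Koenig and Simmons (1993). Choosing the first hypothesis consistent with the data follows Gold (1967), Cover (1973), and Dembo and Peres (1994). The semialgebraic treatment of equilibria follows Blume and Zame (1994). Voronin (2025) obtains pointwise parametric rates for another discontinuous quantity, the value of a linear program. Fudenberg and Levine (2006) study how learning depends on the number of deviations from equilibrium play. Our statistical lemma is an almost sure relative of Le Cam's superefficiency theorem (see Vovk, 2009) and of the lower bound of Duchi and Haque (2024).

### 1.3 Our Approach

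The agents visit all state-action pairs in repeated tours. They steer toward the current target using deviations no larger than their statistical uncertainty, and they aim for an equilibrium near which tours are shortest.

Our contributions are: 1) convergence to a Nash Q-function with no stage game assumption, at a rate determined by the depth (Theorem 2), 2) a matching lower bound for all learning rules, including the iterated logarithm (Theorem 3), and 3) the optimal worst-case rate when only play has to converge (Theorem 4).

## 2. Background

**Definition 1.** A stochastic game $\Gamma$ has $n$ agents, a finite state space $\mathcal S$, a finite joint action space $\mathbf A=A^1\times\dots\times A^n$, and a discount factor $\beta\in[0,1)$. Executing the *pair* $z=(s,\boldsymbol a)$ produces rewards $r^i\in[0,1]$ and a next state $s'$. Their joint law, given the past, depends only on $z$. We write $R^i(z)$ for the mean rewards and $P(s'|z)$ for the transition function. The game is *communicating* if every state can be reached from every other under some sequence of joint actions.

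A joint policy $\pi$ is stationary, with $\pi(\boldsymbol a|s)=\prod_i\pi^i(a^i|s)$. Its *support* is the collection of sets $\Sigma^i(s)=\{c:\pi^i(c|s)>0\}$. Its Q-functions and values are the unique solution of

$$Q^i_\pi(z)=R^i(z)+\beta\sum_{s'}P(s'|z)v^i_\pi(s'),\qquad v^i_\pi(s)=\sum_{\boldsymbol a}\pi(\boldsymbol a|s)Q^i_\pi(s,\boldsymbol a).\tag{1}$$

**Definition 2.** The policy $\pi$ is a *Nash equilibrium*, with *Nash Q-function* $Q_\pi$, if

$$v^i_\pi(s)\ge\sum_{\boldsymbol a^{-i}}\pi^{-i}(\boldsymbol a^{-i}|s)\,Q^i_\pi(s,c,\boldsymbol a^{-i})\quad\text{for all }i,\ s,\ c\in A^i.\tag{2}$$

Equivalently, no agent gains by changing its policy, from any initial state. An equilibrium always exists (Fink, 1964).

As in Subramanian et al. (2022), agents know $\mathcal S$, $\mathbf A$ and $\beta$, and observe states, joint actions and all rewards. Before step $t$, the advisor of agent $i$ recommends a policy $\sigma^i_t$. It may depend arbitrarily on the game and on the past.

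**Definition 3.** At each step $t\ge1$, a *learning rule* uses the observations, the advice and a random seed to produce tables $Q^i_t$ and played policies $b^i_t$. The agents then draw $a^i_t\sim b^i_t(\cdot|s_t)$ independently. The *error* relative to $\pi$ is

$$e_t(\pi)=\|Q_t-Q_\pi\|+\|b_t-\pi\|.$$

Norms are maximum norms over all entries and agents. The played policy includes exploration and advice. We write $\mathcal F_t$ for the history just before the draw at step $t$. Our rates are

$$\ell(x)=\log\log(x+16),\qquad\rho(x)=\sqrt{\frac{\ell(x)}x},\qquad\rho_d(x)=\Big(\frac{\ell(x)}x\Big)^{1/(d+2)}.$$

Both $\rho$ and $\rho_d$ decrease on $[1,\infty)$, and $\sum_{j\le m}\rho(j)\le2m\rho(m)$. In statements that hold with probability 1 (w.p. 1), the constant in $O(\cdot)$ may be random and may depend on the game.

We use four standard facts.

**(F1)** If $M_m$ is a sum of $m$ martingale differences bounded by 1, then $\Pr(\exists m:|M_m|>Bm\rho(m))\le2\sum_{k\ge0}e^{-B^2\ell(2^k)/4}$. This follows from the maximal Azuma–Hoeffding inequality on dyadic blocks. The bound tends to 0 as $B\to\infty$.

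**(F2)** For events $E_t\in\mathcal G_{t+1}$ in a filtration, w.p. 1 the series $\sum_t\mathbf 1_{E_t}$ and $\sum_t\Pr(E_t|\mathcal G_t)$ either both converge, or both diverge with the ratio of their partial sums tending to 1 (Williams, 1991, Theorem 12.15).

**(F3)** Suppose $Y=\sum_tI_t$ for $\mathcal G_{t+1}$-measurable indicators, and $\mathbb E[\sum_{\tau\ge t}I_\tau|\mathcal G_t]\le M$ for all $t$. Expanding the square gives $\mathbb EY^2\le M+2M^2$.

**(F4)** In a finite controlled Markov chain whose target is reachable from every state, one deterministic stationary control minimizes the expected hitting time from all states. The minimum satisfies the Bellman equation (Bertsekas and Tsitsiklis, 1991).

## 3. Steered Advisor Q-Learning

This section defines depth, describes the algorithm, and gives examples. All games are communicating. Proofs of the lemmas are in Appendix A.

### 3.1 Depth Of An Equilibrium

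A *steering rule* is a map $u:\mathcal S\to\mathbf A$. Let $\pi_{\epsilon,u}$ be the joint policy with

$$\pi^i_{\epsilon,u}(\cdot|s)=(1-\epsilon)\pi^i(\cdot|s)+\epsilon\,\delta_{u^i(s)},$$

where $\delta_c$ is the point mass at $c$. Let $T(s,z;\pi,\epsilon,u)$ be the expected number of steps under this policy, starting at $s$, up to and including the first execution of $z$.

**Lemma 1.** *There is $d(s,z,u)\in\{0,1,\dots,\infty\}$, determined by the supports of $\pi$ and $P$, such that for all $\epsilon\in(0,1/2]$,*

$$C^{-1}\epsilon^{-d(s,z,u)}\le T(s,z;\pi,\epsilon,u)\le C\epsilon^{-d(s,z,u)}.$$

*Here $\epsilon^{-\infty}=\infty$. The constant $C$ depends only on the size of the game and on a lower bound for the positive entries of $\pi$ and $P$.*

**Definition 4.** The *depth* of a policy and of a game are

$$D(\pi)=\max_z\min_u\max_sd(s,z,u),\qquad D(\Gamma)=\min\{D(\pi):\pi\text{ is an equilibrium of }\Gamma\}.$$

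Thus, with deviations of size $\epsilon$, the least accessible pair takes order $\epsilon^{-D(\pi)}$ steps to execute. For each choice of supports and each $z$, we fix a rule $u_z$ attaining the minimum.

### 3.2 Decision-Making With Steering

To avoid the jumps in Motivational Example 2, we cover the set of games by pieces on which an equilibrium varies regularly. A set is *semialgebraic* if it is a finite Boolean combination of polynomial inequalities. Projections of such sets are semialgebraic, by the Tarski–Seidenberg theorem.

**Lemma 2.** *Let $E\subseteq\mathbb R^p\times\mathbb R^q$ be semialgebraic, with projection $Y$ on $\mathbb R^p$. There are a map $f:Y\to\mathbb R^q$ with graph in $E$, and countably many compact sets with union $Y$, such that $f$ is Lipschitz on each set.*

Let $\Theta$ be the set of parameters $\theta=(R,P)$ of communicating games. Classify $\theta$ by the support of $P$ and by the first support, in a fixed order, of an equilibrium of least depth. There are finitely many classes. Each is semialgebraic, by Eqs. (1)–(2) and Lemma 1.

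Applying Lemma 2 to each class gives a map $f$ on $\Theta$ and compact sets $K_1,K_2,\dots$ with union $\Theta$ such that:

- $f(\theta)$ is an equilibrium of least depth for $\theta$;
- on each $K_k$, the map $f$ is Lipschitz and the supports of $P$ and $f(\theta)$ are constant.

These objects depend only on $\mathcal S$, $\mathbf A$ and $\beta$.

**Algorithm 1 (Steered Advisor Q-Learning).** The input is a sequence of advisor probabilities $\epsilon'_m\in[0,1]$. Set all $Q^i=0$ and fix $\hat\theta_1\in\Theta$. In tour $m=1,2,\dots$, do the following.

1. Let $k_m$ be the least $k$ for which $K_k$ has a point within $\rho(m)$ of $\hat\theta_m$. Let $\theta_m$ be the lexicographically least such point, and set $\pi_m=f(\theta_m)$. Let $d_m$ and $(u_z)$ be the depth and steering rules of $\pi_m$ in the game $\theta_m$.

2. Set
$$\epsilon_m=\min\{1,\max\{\rho(m),(\epsilon'_m)^{1/(d_m+1)}\}\},\qquad\eta_m=\epsilon_m^{d_m+1},\qquad\alpha_m=\frac1{1+(1-\beta)m}.$$

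3. Take each pair $z$ in turn as the target. Until it is executed, agent $i$ plays
$$b^i_t=\eta_m\,\mathrm{Unif}(A^i)+(1-\eta_m)\big[\epsilon'_m\sigma^i_t+(1-\epsilon'_m)(\pi_m)^i_{\epsilon_m,u_z}\big].\tag{3}$$
When the target is executed, record the rewards $r^i$ and the next state $s'$. Once the following joint action $\boldsymbol a'$ has been drawn, update
$$Q^i(z)\leftarrow(1-\alpha_m)Q^i(z)+\alpha_m\big[r^i+\beta Q^i(s',\boldsymbol a')\big].\tag{4}$$

4. Let $\hat\theta_{m+1}$ be the empirical mean rewards and transition frequencies from the $m$ records of each pair.

Step 1 is well defined because $\Theta$ is dense among all parameters. Each agent can carry out these computations from the common observations, without messages or shared coins. Eq. (4) is the ADMIRAL-DM update, with learning rate zero at steps that do not execute the target.

### 3.3 Illustrative Examples

**Proposition 1.**

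*(a) Every policy satisfies $D(\pi)\le n|\mathcal S|$.*

*(b) If $\pi$ induces an irreducible chain, then $D(\pi)$ is the maximum, over states, of the number of agents that are not completely mixed at that state.*

*(c) For all $n$, $|\mathcal S|$ and $\beta$, there is a transition function with two actions per agent for which $D(\Gamma)=n|\mathcal S|$ on a set of mean rewards of positive measure. This also holds among common-interest games.*

*Proof.* Let $p_0$ be the least positive transition probability.

(a) Steer along shortest paths to $z$. From any state, $z$ is executed within $|\mathcal S|$ steps with probability at least $(p_0\epsilon^n)^{|\mathcal S|}$.

(b) Suppose $z=(s,\boldsymbol a)$ has $k$ components outside the support. Under any steering rule, each step executes $z$ with probability at most $\epsilon^k$. Under $u\equiv\boldsymbol a$, each transition keeps at least $2^{-n}$ of its probability under $\pi$. Hence $z$ is executed within $|\mathcal S|$ steps with probability at least a constant times $\epsilon^k$.

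(c) Number the states $1,\dots,|\mathcal S|$ and let $A^i=\{0,1\}$. At $s<|\mathcal S|$, the action $(1,\dots,1)$ leads to $s+1$ with probability $(1-\beta)/(2n)$. All other transitions lead to state 1. An agent's action then changes its discounted continuation value by less than $1/(2n)$.

Take any rewards for which playing 1 always lowers the agent's own mean reward by more than $1/(2n)$. This holds near the common reward $1-\sum_ia^i/n$. The only equilibrium plays 0 everywhere. From state 1, executing $(1,\dots,1)$ at the last state requires $|\mathcal S|$ consecutive deviations by all agents. Its probability within $t$ steps is at most $t\epsilon^{n|\mathcal S|}$, so the depth is at least $n|\mathcal S|$. ∎

## 4. Theoretical Results

We begin with a general result on stochastic processes, and use it to prove the upper bound. The lower bound and the result on play alone follow. None of the proofs relies on the results of Subramanian et al. (2022).

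The first theorem is a technical tool of a familiar kind. Szepesvári (1997) gives iterated logarithm rates for single-agent Q-learning, and our learning rate is the one in Wainwright (2019).

**Theorem 1.** *Let $x$ range over a finite set, let $\alpha_m=1/(1+(1-\beta)m)$, and suppose*

$$\Delta_{m+1}(x)=(1-\alpha_m)\Delta_m(x)+\alpha_m\big(w_m(x)+g_m(x)\big).$$

*Assume that each $(w_m(x))_m$ is a uniformly bounded martingale difference sequence, and that $\|g_m\|\le\beta\|\Delta_m\|+\lambda_m$ with $\lambda_m\ge0$. Then, w.p. 1,*

$$\|\Delta_{m+1}\|=O\Big(\rho(m)+\frac1m\sum_{j\le m}\lambda_j\Big).$$

In our application, $x$ is a pair, $m$ counts tours, and $\Delta_m$ is the error in the Q-table. The term $\lambda_m$ accounts for play away from equilibrium.

*Proof.* Let $W_1=0$ and $W_{m+1}=(1-\alpha_m)W_m+\alpha_mw_m$. Then $W_{m+1}=\sum_{j\le m}\gamma_jw_j$, where $\gamma_j=\alpha_j\prod_{l=j+1}^m(1-\alpha_l)$. These weights are nondecreasing, since

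$$\frac{\gamma_{j+1}}{\gamma_j}=\frac{1+(1-\beta)j}{(1-\beta)(j+1)}\ge1.$$

Summation by parts and (F1) give

$$\|W_{m+1}\|\le2\alpha_m\max_{j\le m}\Big\|\sum_{l\le j}w_l\Big\|=O(\rho(m)).$$

Put $Y_m=\Delta_m-W_m$ and $\alpha_0=1$. Since $1-(1-\beta)\alpha_m=\alpha_m/\alpha_{m-1}$,

$$\frac{\|Y_{m+1}\|}{\alpha_m}\le\frac{\|Y_m\|}{\alpha_{m-1}}+\beta\|W_m\|+\lambda_m.$$

Summing this inequality proves the theorem. ∎

The main theorem needs two assumptions.

**Assumption 1.** The game is communicating.

**Assumption 2.** The advisor probabilities satisfy $\epsilon'_m\to0$.

Both are present in Theorem 3 of Subramanian et al. (2022): infinitely many visits to all states imply the first, and their advisor influence vanishes in the limit. We make no assumption on the stage games, or on uniqueness or regularity of equilibria.

**Theorem 2.** *Under Assumptions 1 and 2, let $\pi_*=f(\theta)$ be the selected equilibrium of the true game, and let $D=D(\Gamma)$. For arbitrary advisors, Algorithm 1 satisfies $e_t(\pi_*)\to0$ w.p. 1. If also $\epsilon'_m=O(m^{-(D+1)/2})$, then w.p. 1,*

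$$\|Q_t-Q_{\pi_*}\|+\|b_t-\pi_*\|=O\Big(\Big(\frac{\log\log t}t\Big)^{1/(D+2)}\Big).$$

The algorithm does not know $D$. The decay condition holds in every game if $\epsilon'_m$ decreases linearly to zero, as in ADMIRAL-DM, or if $\epsilon'_m=O(m^{-(n|\mathcal S|+1)/2})$.

*Proof.* **Policies.** During any one tour, every joint action has probability bounded away from zero. Hence every tour ends w.p. 1. The records of a given pair are independent and identically distributed, and each coordinate has variance at most $1/4$. By the law of the iterated logarithm, $\|\hat\theta_m-\theta\|\le\rho(m)$ for all large $m$.

Let $k_*$ be the least index with $\theta\in K_{k_*}$. The finitely many earlier sets are at positive distance from $\theta$. Thus, for all large $m$, we have $k_m=k_*$ and $\|\theta_m-\theta\|\le2\rho(m)$. It follows that $d_m=D$ and $\|\pi_m-\pi_*\|=O(\rho(m))$. Since $\epsilon'_m\le\eta_m\le\epsilon_m$, Eq. (3) gives

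$$\|b_t-\pi_*\|=O(\epsilon_m)\quad\text{during tour }m.\tag{5}$$

**Q-functions.** Fix an agent, drop its index, and write $Q_*$ and $v_*$ for its functions under $\pi_*$. Let $\Delta_m(z)$ be the entry at $z$ after $m-1$ updates, minus $Q_*(z)$. At the $m$th update of $z$, let $b$ be the policy from which $\boldsymbol a'$ is drawn. Put $\bar v=\sum_{\boldsymbol a}b(\boldsymbol a|s')Q_*(s',\boldsymbol a)$. Then Eq. (4) has the form of Theorem 1, with

$$\begin{aligned}
w_m(z)&=\big[r+\beta v_*(s')-Q_*(z)\big]+\beta\big[Q_*(s',\boldsymbol a')-\bar v\big],\\
g_m(z)&=\beta\big[Q(s',\boldsymbol a')-Q_*(s',\boldsymbol a')\big]+\beta\big[\bar v-v_*(s')\big].
\end{aligned}$$

Condition on the history through the draw that executes target $z$ in tour $m$. Both brackets in $w_m(z)$ have mean zero, and the earlier $w_j(z)$ are measurable. So these are bounded martingale differences.

The tables stay in $[0,1/(1-\beta)]$, and the entry $Q(s',\boldsymbol a')$ has had $m-1$ or $m$ updates. Its error is therefore at most $\|\Delta_m\|+\alpha_m/(1-\beta)$. By Eq. (5), Theorem 1 applies with $\lambda_m=O(\alpha_m+\epsilon_m+\epsilon_{m+1})$.

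During tour $m$, every entry has had between $m-2$ and $m$ updates. Since $\epsilon_m\to0$, we obtain $e_t(\pi_*)\to0$. Under the decay condition, $\epsilon_m=O(\rho(m))$. Writing $m(t)$ for the tour containing step $t$, we then have

$$e_t(\pi_*)=O(\rho(m(t))).\tag{6}$$

**Time.** The next lemma converts tours into steps.

**Lemma 3.** *Suppose each tour is finite and is declared good or not when it starts. Suppose that, from every step of a good tour $m$, the conditional expected remaining length is at most $C\rho(m)^{-d}$, for constants $C$ and $d\ge0$. On the event that there are infinitely many tours and all but finitely many are good, $\rho(m(t))=O(\rho_d(t))$ w.p. 1.*

Consider a tour with $k_m=k_*$ and $\epsilon_m\le1/2$. The positive entries of policies in $f(K_{k_*})$ are bounded below, by compactness and constancy of the support. For the current target $z$, Lemma 1 therefore gives, in the true game,

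$$h(s):=T(s,z;\pi_m,\epsilon_m,u_z)\le C\epsilon_m^{-D}.$$

Set $h=0$ once $z$ is executed. Under $(\pi_m)_{\epsilon_m,u_z}$, the expected change in $h$ per step is $-1$. The actual law of the joint action differs from this by at most $2n\epsilon_m^{D+1}$ in total variation, whatever the advice. The actual expected change is thus at most $-1+2nC\epsilon_m$.

For $m$ beyond a deterministic threshold, $k_m=k_*$ implies that $\epsilon_m\le1/2$ and that this change is at most $-1/2$. Call these tours good. By optional stopping, from any step the target is executed in expected time at most $2C\epsilon_m^{-D}\le2C\rho(m)^{-D}$. There are finitely many targets, so Lemma 3 applies with $d=D$. Combining it with Eq. (6) completes the proof. ∎

We now show that this rate cannot be improved. A rule could guess one particular game correctly, so a lower bound must allow exceptional games. An advisor could also reveal the game, so the lower bounds concern advisors that see only the observations and independent randomness. We regard such advisors as part of the rule.

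We consider three families with Bernoulli rewards that are independent of the next state:

- independent rewards with arbitrary means;
- a common reward for all agents;
- two agents with $r^2=1-r^1$.

Each family carries Lebesgue measure on its free means. The last two are the standard settings in which stage games have global optima and saddle points.

**Theorem 3.** *Fix a communicating $P$, one of the three families, and any learning rule, which may know $P$. For almost every $R$, w.p. 1, every equilibrium $\pi$ satisfies*

$$\limsup_{t\to\infty}\frac{e_t(\pi)}{\rho_{D(\pi)}(t)}>0.$$

*In particular, no equilibrium is approached with error $o(\rho_{D(\Gamma)}(t))$.*

*Proof.* We use two lemmas. The first shows that play near a policy must neglect some fixed pair.

Fix a support $\Sigma$ of depth $d$ and a number $\kappa\in(0,1)$. Call step $t$ *admissible* if, for every $i$, the distribution $b^i_t(\cdot|s_t)$ is at least $\kappa\,\mathrm{Unif}(\Sigma^i(s_t))$ entrywise and puts mass at most $\rho_d(t)$ outside $\Sigma^i(s_t)$. Let $N_t(z)$ count the executions of $z$ before step $t$.

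**Lemma 4.** *There is a pair $z$, depending only on $P$, $\Sigma$ and $\kappa$, such that $N_t(z)=O(t\rho_d(t)^d)$ w.p. 1 on the event that all sufficiently late steps are admissible.*

The second lemma limits the accuracy of estimates based on so few samples.

**Lemma 5.** *Let $\xi_1,\xi_2,\dots$ be independent Bernoulli$(\mu)$ variables. Let $\zeta$ be independent of them, with a law that does not depend on $\mu$. A procedure reads the $\xi_j$ in order, at most one per step. At step $t$, having read $N_t$ of them, it outputs $\hat\mu_t$. Its decisions and outputs are measurable functions of $\zeta$ and the values already read. For each $d\ge0$ and almost every $\mu\in(0,1)$,*

$$\Pr\big(N_t=O(t\rho_d(t)^d)\ \text{ and }\ |\hat\mu_t-\mu|=o(\rho_d(t))\big)=0.$$

For each pair $z$, define

$$\hat\mu_t(z)=Q^1_t(z)-\beta\sum_{s'}P(s'|z)\sum_{\boldsymbol a}b_t(\boldsymbol a|s')Q^1_t(s',\boldsymbol a).$$

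By Eq. (1), $|\hat\mu_t(z)-R^1(z)|\le Ce_t(\pi)$ for every $\pi$.

Fix all free means other than $\mu=R^1(z)$. Let the $\xi_j$ be agent 1's successive rewards at $z$, and let $\zeta$ contain all the other independent randomness. Lemma 5 applies. By Fubini's theorem, for almost every $R$ its conclusion holds for all $z$ and all integers $0\le d\le n|\mathcal S|$.

Fix such an $R$. Discard these null events, and those of Lemma 4 for all $\Sigma$ and all rational $\kappa$. Suppose an equilibrium $\pi$ of depth $d$ has $e_t(\pi)=o(\rho_d(t))$. All late steps are then admissible for its support and some rational $\kappa$. The pair given by Lemma 4 satisfies both conditions in Lemma 5, a contradiction. ∎

**Corollary 1.** *Over communicating games with $n$ agents and $|\mathcal S|$ states, the best rate that one rule can attain in every game is $\rho_{n|\mathcal S|}(t)$. Over games in which every policy induces an irreducible chain, it is $\rho_n(t)$. Both statements also hold among common-interest games.*

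*Proof.* Combine Theorems 2 and 3 with Proposition 1. For the irreducible lower bound, use uniform transitions and the rewards in Proposition 1(c). ∎

The Nash Q-function has entries that can be sampled only when many agents deviate at once. One might instead ask only that play along the trajectory approach an equilibrium. This is measured by

$$e^\circ_t(\pi)=\|b_t(\cdot|s_t)-\pi(\cdot|s_t)\|.$$

For this weaker goal, the worst-case exponent still depends on the number of states, but does not deteriorate as agents are added.

**Theorem 4.**

*(a) There is a learning rule such that, in every communicating game and for arbitrary advisors, w.p. 1 some equilibrium $\pi$ satisfies $e^\circ_t(\pi)=O(\rho_{|\mathcal S|}(t))$.*

*(b) For all $n\ge3$, $|\mathcal S|\ge1$ and $\beta\in(0,1)$, there are communicating games $\Gamma_\mu$, $\mu\in(0,1)$, with the following property. For every learning rule and almost every $\mu$, w.p. 1 no equilibrium $\pi$ satisfies $e^\circ_t(\pi)=o(\rho_{|\mathcal S|}(t))$.*

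*Proof.* Write $S=|\mathcal S|$.

**(a)** Take a nonempty $\mathcal C\subseteq\mathcal S$ and a support $\Sigma$ on $\mathcal C$. Let $Z$ consist of the pairs $(s,\boldsymbol a)$ with $s\in\mathcal C$ and at most one $a^i\notin\Sigma^i(s)$. Say that $\theta$ *fits* $(\mathcal C,\Sigma)$ if:

1. pairs in $Z$ lead only to states in $\mathcal C$;
2. all states in $\mathcal C$ can be reached from one another using pairs in $Z$;
3. some policy on $\mathcal C$ with support $\Sigma$ satisfies Eqs. (1)–(2) on $\mathcal C$.

These conditions are semialgebraic and involve only $\theta|_Z$, since only pairs in $Z$ have positive weight in the values and in Eq. (2).

Every game fits some $(\mathcal C,\Sigma)$. To see this, take an equilibrium and form the graph of transitions that are possible when at most one agent leaves its support. Let $\mathcal C$ be a closed strongly connected class of this graph.

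Conversely, any policy in condition 3 extends to an equilibrium of the whole game. Make each $s\in\mathcal C$ absorbing with constant rewards $(1-\beta)v^i(s)$, and use an equilibrium of this modified game outside $\mathcal C$. The combined policy satisfies Eqs. (1)–(2) in the original game.

By Lemma 2, cover the fitting values of $\theta|_Z$ by compact subsets $K$ on which the support of $P|_Z$ is constant and a choice $f$ of the policy is Lipschitz. Call $(\mathcal C,\Sigma,K)$ a *plan*. It is *correct* if $K$ contains the true $\theta|_Z$. List the plans so that each appears infinitely often, and try them in order.

A trial runs tours $m=1,2,\dots$ over $Z$, using fresh records. In tour 1, let $\theta_1$ be the lexicographically least point of $K$. In later tours, let $\theta_m$ be the least point of $K$ within $B\rho(m)$ of the empirical means. If there is none, abandon the trial. By (F1), we can choose $B$, depending only on the size of the game, so that a correct plan is never abandoned with conditional probability at least $1/2$.

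Set $\pi_m=f(\theta_m)$ on $\mathcal C$, and let it be uniform elsewhere. On $\mathcal C$, steer along shortest paths of $\theta_m$ that use only pairs in $Z$. Outside $\mathcal C$, steer arbitrarily. Play Eq. (3) with

$$\epsilon_m=\min\{1/2,\rho(m)\},\qquad\eta_m=\epsilon'_m=\epsilon_m^{S+3}.$$

Every tour ends w.p. 1. An incorrect plan is eventually abandoned, because its empirical means converge to a point outside the compact set $K$. Hence, w.p. 1, some correct plan is kept forever.

Consider a trial of a correct plan. From outside $\mathcal C$, the state enters $\mathcal C$ within $S$ steps with probability bounded below. Inside $\mathcal C$, each prescribed joint action needs at most one deviation, so it has probability at least $c\epsilon_m$ for a constant $c>0$. The target is therefore executed within $2S$ steps with conditional probability at least $c'\epsilon_m^S$. The expected remaining tour length is at most $C\rho(m)^{-S}$, and Lemma 3 applies with $d=S$.

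The expected number of draws from the $\eta_m$ and $\epsilon'_m$ components in tour $m$ is $O(\rho(m)^3)$. This is summable, so such draws eventually stop. After that, every pair executed in $\mathcal C$ belongs to $Z$, and so the state eventually stays in $\mathcal C$. For an equilibrium $\pi$ extending $f(\theta|_Z)$, we obtain $e^\circ_t(\pi)=O(\rho(m(t)))=O(\rho_S(t))$.

**(b)** It suffices to take three agents, since further agents can be dummies. Let the states be $1,\dots,S$, let $A^i=\{0,1\}$, and put $p=(1-\beta)/13$. From $s<S$, the next state is $s+1$ with probability $p(a^1+a^2)$. All other transitions lead to state 1.

With a fresh Bernoulli$(\mu)$ variable $\xi$, define a transfer and rewards by

$$X=(a^3-\tfrac12)\mathbf 1_{\{s\ge2\}}+(a^1+a^2)(\xi-\tfrac12)\mathbf 1_{\{s=S\}},$$

$$r^1=a^1(a^3-\tfrac12-a^2)-X,\qquad r^2=a^2(\tfrac12-a^3-a^1)+X,\qquad r^3=a^3(a^2-a^1).$$

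These rewards lie in $[-3,3]$. Rescaling them to $[0,1]$ does not change the equilibria.

In an equilibrium, let $x_s,y_s,q_s$ be the three agents' probabilities of playing 1 at $s$. Their gains from action 1 over action 0 are

$$G^1_s=q_s-\tfrac12-y_s+c^1_s,\qquad G^2_s=\tfrac12-q_s-x_s+c^2_s,\qquad G^3_s=y_s-x_s.$$

Here $c^i_s=\beta p\,(v^i(s+1)-v^i(1))$ for $s<S$, and $c^2_S=-c^1_S=\mu-\frac12$. In every case $|c^i_s|<\frac12$.

If $x_s>y_s$, then $q_s=0$, so $G^1_s<0$ and $x_s=0$, which is impossible. If $y_s>x_s$, then $q_s=1$ and $G^2_s<0$, which is also impossible. Hence $x_s=y_s$.

Put $\bar x=\max_sx_s$. The mean of $r^1+r^2$ at $s$ is $-2x_s^2$, so $v^1+v^2$ takes values in $[-2\bar x^2/(1-\beta),0]$. If $\bar x>0$, then at a maximizing state

$$0\le G^1_s+G^2_s\le-2\bar x+\frac{2\beta p\,\bar x^2}{1-\beta}<0.$$

Thus $x_s=y_s=0$ everywhere. It follows that $v^1=-v^2$, that $v^2(1)=0$, and that $v^2(s)=q_s-\frac12$ for $s\ge2$. The gains $G^1_s$ and $G^2_s$ are nonpositive and sum to zero, so both vanish. Solving backward from $q_S=\mu$ gives

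$$q_1=\tfrac12+(\beta p)^{S-1}(\mu-\tfrac12).\tag{7}$$

A variable $\xi$ is observed only at state $S$ when $a^1+a^2\ge1$. Apart from the first $S$ steps, this requires $S$ consecutive steps with $a^1+a^2\ge1$.

Let $E_t$ be the event that such a run starts at $t$ and that, at each of its steps $\tau$, agents 1 and 2 each put probability at most $\rho_S(\tau)$ on action 1. Then $\Pr(E_t|\mathcal F_t)\le(2\rho_S(t))^S$. Applying (F2) to each residue class modulo $S$ shows that only $O(t\rho_S(t)^S)$ of these events occur by time $t$.

Suppose $e^\circ_t(\pi)=o(\rho_S(t))$. Every late observation of $\xi$ then ends one of these runs, so $N_t=O(t\rho_S(t)^S)$. State 1 is visited at least once in every $S$ steps. Substituting agent 3's latest mixed action there into Eq. (7) estimates $\mu$ with error $o(\rho_S(t))$. By Lemma 5, this has probability zero for almost every $\mu$. ∎

## 5. Conclusion

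With suitable action selection, the on-policy update of advisor Q-learning converges to a Nash Q-function in every communicating general-sum stochastic game. The best rate is governed by the depth of the game, and one algorithm attains it without knowing the depth.

The guarantees are asymptotic, and their constants cannot be uniform over games. Already for one agent, two Bernoulli arms with nearly equal means cannot be ranked within a fixed time. Algorithm 1 uses an estimated model, and we make no claim of computational efficiency. The lower bounds use noisy rewards and independent draws from the played policies. It remains open to find the optimal rate for play alone game by game, and the optimal rates in stochastic games when rewards or actions are private.

## Appendix A. Proofs Of The Lemmas

**Proof of Lemma 1.** Send the chain to an absorbing state $\partial$ when $z$ is executed, and keep only the states reachable from $s$. The resulting graph depends only on the supports. If $\partial$ is unreachable from one of these states, then $T=\infty$ and we set $d=\infty$.

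Otherwise, let $M$ be the transition matrix among the nonabsorbing states. Then $T$ is a row sum of $\operatorname{adj}(I-M)/\det(I-M)$. By the matrix-forest theorem (Chaiken, 1982), the determinant is a sum of products of transition probabilities over spanning trees directed toward $\partial$. Each entry of the adjugate is a sum of such products over a set of forests with two trees. All signs are positive.

Each transition probability is itself a sum of products of entries of $P$ and $\pi^i_{\epsilon,u}$. Each such entry is zero, comparable to 1, or equal to $\epsilon$, as determined by the supports and $u$. The numerator and denominator of $T$ are therefore comparable to integer powers of $\epsilon$, with constants as stated. Finally, $d\ge0$ because $T\ge1$. ∎

**Proof of Lemma 2.** Definable choice gives a semialgebraic $f$ with graph in $E$. The $C^1$ cell decomposition theorem partitions $Y$ into finitely many $C^1$ submanifolds, on each of which $f$ is $C^1$. For these two results, see van den Dries (1998, Chapter 6, §1 and Chapter 7, §3). Each point has a compact neighbourhood within its submanifold on which $f$ is Lipschitz. Countably many such neighbourhoods cover each submanifold. ∎

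**Proof of Lemma 3.** Let $L_m$ be the length of tour $m$. Put $X_m=\rho(m)^dL_m$ if that tour takes place and is good, and $X_m=0$ otherwise. Given the history at the start of the tour, $X_m$ has bounded mean and, by (F3), bounded second moment. The martingale strong law gives $\sum_{j\le m}X_j=O(m)$.

On the stated event, with $m=m(t)$, monotonicity of $\rho$ gives

$$t=O\Big(\sum_{j\le m}L_j\Big)=O\big(m\rho(m)^{-d}\big)=O\big(\ell(m)\rho(m)^{-(d+2)}\big).$$

Since $m\le t$, we conclude that $\rho(m)^{d+2}=O(\ell(t)/t)$. ∎

**Proof of Lemma 4.** We first construct a potential. For small $\epsilon$, consider the controlled chain in which a control at $s$ specifies $c^i\in\Sigma^i(s)$ and $u^i\in A^i$ for each agent. The agents then draw independently from

$$(1-\epsilon)\big[\kappa\,\mathrm{Unif}(\Sigma^i(s))+(1-\kappa)\delta_{c^i}\big]+\epsilon\,\delta_{u^i}.\tag{8}$$

At an admissible step with $\rho_d(t)\le\epsilon$, each agent's distribution is a convex combination of those in Eq. (8). Indeed, subtracting $(1-\epsilon)\kappa\,\mathrm{Unif}(\Sigma^i(s))$ leaves a nonnegative measure. This has mass at least $(1-\epsilon)(1-\kappa)$ on $\Sigma^i(s)$, and total mass $(1-\epsilon)(1-\kappa)+\epsilon$. By independence, the joint distribution is a convex combination of those given by the controls.

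Let $z_0$ attain the outer maximum in Definition 4. Let $H(s)$ be the least expected time to execute $z_0$ in this controlled chain, and put $\bar H=\max_sH(s)$. By (F4), an optimal control is deterministic and stationary. Each such control has the form $\pi_{\epsilon,u}$ for one of finitely many policies $\pi$ with support $\Sigma$. Lemma 1 thus gives $\bar H\ge c\epsilon^{-d}$ with $c>0$.

For a step from $s$ to $s'$, define $H'=0$ if it executes $z_0$, and $H'=H(s')$ otherwise. Take a shortest path from a state maximizing $H$ to an execution of $z_0$. It has at most $|\mathcal S|$ steps, and its drops $H(s)-H'$ sum to $\bar H$. Some step on it, using a pair $z$, therefore has drop at least $\bar H/|\mathcal S|$.

Each $H(s)$ is a minimum of finitely many rational functions of $\epsilon$. Rational functions have a fixed order near $0^+$. Hence the same path and the same $z$ can be used for all sufficiently small $\epsilon$.

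At an admissible step with $\rho_d(t)\le\epsilon$, the Bellman equation gives $\mathbb E[H'-H(s_t)|\mathcal F_t]\ge-1$. With $p_0$ the least positive transition probability,

$$\begin{aligned}
\mathbb E[H(s_{t+1})^2-H(s_t)^2|\mathcal F_t]&\ge\mathbb E[(H'-H(s_t))^2|\mathcal F_t]+2H(s_t)\,\mathbb E[H'-H(s_t)|\mathcal F_t]\\
&\ge p_0\frac{\bar H^2}{|\mathcal S|^2}\Pr((s_t,\boldsymbol a_t)=z|\mathcal F_t)-2\bar H.
\end{aligned}$$

Writing $\Phi=H^2/\bar H^2\in[0,1]$, we obtain, for a constant $C$ independent of $\epsilon$,

$$\Pr((s_t,\boldsymbol a_t)=z|\mathcal F_t)\le\frac{|\mathcal S|^2}{p_0}\,\mathbb E[\Phi(s_{t+1})-\Phi(s_t)|\mathcal F_t]+C\epsilon^d.\tag{9}$$

Now consider the block $2^k\le t<2^{k+1}$ for large $k$, and take $\epsilon=\rho_d(2^k)$. Split it into $J_k$ windows of length $\lceil\epsilon^{-d}\rceil$, the last possibly shorter. In each window, count the executions of $z$ before the window's first inadmissible step.

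Admissibility is $\mathcal F_t$-measurable, so Eq. (9) telescopes up to that step. From any time in the window, the expected remaining count is at most a constant $C_1$. By (F3), the counts also have bounded conditional second moments. Chebyshev's inequality for martingale differences shows that their sum exceeds $(C_1+1)J_k$ with probability $O(1/J_k)$.

The number $J_k$ is comparable to

$$2^k\rho_d(2^k)^d=2^{2k/(d+2)}\ell(2^k)^{d/(d+2)},$$

which grows geometrically. By the Borel–Cantelli lemma, the bound $(C_1+1)J_k$ holds for all large $k$. On the stated event, these sums count all executions of $z$ in late blocks. Summing over blocks proves the lemma. ∎

**Proof of Lemma 5.** We may clip $\hat\mu_t$ to $[0,1]$. Let $Z_N$ be the output at the first step with $N_t=N$. If there is no such step, let $Z_N=\limsup_t\hat\mu_t$. In either case, $Z_N$ is a measurable function of $\zeta,\xi_1,\dots,\xi_N$.

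On the event in the lemma, $|Z_N-\mu|=o(\rho(N))$. If $N_t$ is bounded, this holds because $Z_N=\mu$ for large $N$. Otherwise it follows from

$$\rho(N_t)\ge\rho\big(Ct\rho_d(t)^d\big)\ge c\,\rho_d(t)\quad\text{for large }t.$$

It therefore suffices to prove that $\limsup_N|Z_N-\mu|/\rho(N)>0$ w.p. 1, for almost every $\mu$.

Fix $\delta\in(0,1/2)$ and draw $\mu$ uniformly from $I=[\delta,1-\delta]$. Choose an integer $B\ge1+100/\delta^2$. For $k\ge2$, put

$$n_k=B^k,\qquad h_k=\frac\delta5\sqrt{\frac{\log k}{n_k}},\qquad\mathcal G_k=\sigma(\zeta,\xi_1,\dots,\xi_{n_k}).$$

Let $M_k$ be the mean of the first $n_k$ samples, and $M'_k$ the mean of the next $n_{k+1}-n_k$ samples. Of the intervals $[M_k-3h_k,M_k-2h_k]$ and $[M_k+2h_k,M_k+3h_k]$, let $I_k$ be the first that is at distance at least $2h_k$ from $Z_{n_k}$. With probability 1, $I_k\subset I$ for all large $k$.

Given $\mathcal G_k$, the density of $\mu$ on $I$ is proportional to $\exp(-n_k\mathrm{KL}(M_k\|\mu))$. The Bernoulli divergence satisfies

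$$2(M_k-\mu)^2\le\mathrm{KL}(M_k\|\mu)\le(M_k-\mu)^2/\delta^2.$$

Thus, whenever $I_k\subset I$,

$$\Pr(\mu\in I_k|\mathcal G_k)\ge\frac{h_k\,k^{-9/25}}{\int_{\mathbb R}e^{-2n_kx^2}dx}\ge c_\delta k^{-1/2}$$

for a constant $c_\delta>0$. Hoeffding's inequality also gives

$$\Pr(|M'_k-\mu|>h_k/2\mid\mathcal G_k,\mu)\le2k^{-(B-1)\delta^2/50}\le2k^{-2}.\tag{10}$$

The event $\{|M'_k-Z_{n_k}|\ge3h_k/2\}$ belongs to $\mathcal G_{k+1}$. For large $k$, its probability given $\mathcal G_k$ is at least $c_\delta k^{-1/2}-2k^{-2}$. By (F2), it occurs infinitely often. By Eq. (10), $|M'_k-\mu|\le h_k/2$ for all large $k$. Hence $|Z_{n_k}-\mu|\ge h_k$ infinitely often.

Since $h_k/\rho(n_k)\to\delta/5$, Fubini's theorem gives the claim for almost every $\mu\in I$. Letting $\delta\to0$ along a sequence finishes the proof. ∎
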